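# The Statistical Query Complexity of Monotone Formulas of Depth Three and Higher, up to Logarithmic Factors in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Lee and Servedio proved that under the uniform distribution, polynomial-time Statistical Query (SQ) algorithms cannot learn depth-3 monotone formulas to high accuracy, or depth-4 monotone formulas to accuracy $\frac12+o(1)$. We determine how large such lower bounds can be, up to logarithmic factors in the exponent. For every fixed $d\ge3$ and every constant error below $\frac12$, the SQ complexity of learning size-$s$, depth-$d$ monotone formulas over $n$ uniform variables lies between $2^{\Omega(H)}$ and $2^{O(H\log n)}$, where
$$H=\min\{\sqrt n,\ (\log s)^{d-1}\}.$$
For error $n^{-1/2}\le\epsilon\le\frac13$ the same holds with $\sqrt n/\epsilon$ in place of $\sqrt n$, up to $\mathrm{polylog}(n)$ factors in the exponent.

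The bound on the number of queries is much stronger. At constant error and for $s\le2^{\sqrt n}$, an algorithm with tolerance $2^{-cH}$ needs $2^{s^c}$ queries, for a constant $c>0$. The proofs rest on a monotone substitute for the XOR lemma. It multiplies the exponent of the lower bound by $u$, at the price of one level of depth, a factor $2^{O(u)}$ in size, and a factor $O(u^2)$ in the number of variables.

## 1 Introduction

**Motivation.** A shallow monotone formula can be learned under the uniform distribution for two unrelated reasons. Because it is shallow, its Fourier spectrum is concentrated below degree $O(\log s)^{d-1}$ [15, 21]. Because it is monotone, its spectrum is concentrated below degree $O(\sqrt n)$ [5]. One might hope that an algorithm exploiting both properties would do far better than one exploiting either alone. We show that in the Statistical Query model, at constant error and any fixed depth $d\ge3$, it can save at most a factor $O(\log n)$ in the exponent.

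**Statistical Query learning.** In Kearns's model [12], the learner obtains information about the target $f$ by naming a bounded function $\phi$ and receiving $\mathbf E_x[\phi(x,f(x))]$ up to an additive *tolerance*. The *SQ complexity* of a learning problem is the least $Q$ for which $Q$ queries of tolerance $1/Q$ suffice. Inputs are uniformly distributed throughout this paper, and our lower bounds allow the learner unlimited computation.

**Background on lower bounds for monotone formulas.** Feldman, Lee and Servedio [8] obtained a hard monotone class by placing a parity on the middle layer of the $k$-dimensional cube. These functions have depth-3 formulas of size $2^{\tilde O(\sqrt k)}$, and learning them to error $o(1/\sqrt k)$ has SQ complexity $2^{\Omega(k)}$. Composing them with a noise-sensitive CNF gives depth-4 formulas of size $n^{o(1)}$ that are hard to learn with advantage $2^{-(\log n)^\beta}$, for any $\beta<\frac12$. Both classes have fewer than $n^{\log n}$ members, so neither can force more than that many queries.

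Recently Foroughmand-Araabi and Goliaei [10] proved a lower bound of $n^{\omega(1)}$ for monotone DNF at error $1/100$. These results leave open how the complexity grows with depth and size.

**Our Results: The Complexity as a Function of Depth, Size and Error.** Fix $d\ge3$ and a constant error below $\frac12$. Our main result (Theorem 5.2) is a lower bound of $2^{\Omega(H)}$, where $H=\min\{\sqrt n,(\log s)^{d-1}\}$. The low-degree algorithm gives the upper bound $2^{O(H\log n)}$.

In particular, depth-3 monotone formulas of size $2^{n^{1/4}}$ have SQ complexity $2^{\Omega(\sqrt n)}$, which is close to the upper bound for *all* monotone functions. At depth $d$ this happens at size $2^{n^{1/(2d-2)}}$, and the exponent $1/(2d-2)$ cannot be lowered. The theorem also covers every error down to $n^{-1/2}$, with $\mathrm{polylog}(n)$ slack in the exponent. The construction of [8] corresponds to that endpoint.

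The theorem bounds tolerance and queries separately. For example, to learn depth-$d$ monotone formulas of size $n$ to constant error, an algorithm must
$$\text{use tolerance below }\ n^{-c(\log n)^{d-2}}\qquad\text{or make }\ 2^{n^{c}}\ \text{ queries}.$$
Trying every formula takes $2^{O(n\log n)}$ queries, so the second bound is optimal apart from the value of $c$.

Our construction also permits hardness amplification with no increase in depth (Theorem 4.2). As a consequence, the second main result of [8] holds at depth 3 and for every advantage $n^{-o(1)}$.

We do not close the remaining factor of $\log n$. It is a lower-order term when $s=2^{n^{\Omega(1)}}$. For polynomial size it amounts to one level of depth: the exponent lies between $\log^{d-1}n$ and $\log^dn$. Our method gives no superpolynomial bound at depth 2, so it does not imply the result of [10].

To obtain the exponent $(\log s)^{d-1}$, each level of the formula must multiply the exponent of the level below. Taking the XOR of independent copies would do this, but XOR is not monotone. A nonconstant monotone combining function has a nonzero degree-1 Fourier coefficient, which lets a query examine one copy at a time. We therefore work with *pairs* of monotone functions whose sum does not depend on the secret. We show how to build a new such pair which, on every input, either ignores the secret or outputs the XOR of exactly $u$ of the old functions and one new secret bit.

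**Relation to previous work.** Blum, Burch and Langford [4] and Blais *et al.* [3] proved lower bounds for unrestricted monotone functions, reaching $2^{\Omega(\sqrt n/\epsilon)}$ even with membership queries. Those bounds count labeled examples, and at constant error $O(s\log n)$ examples suffice for formulas of size $s$.

Several of our ingredients come from earlier work.

- Hiding a parity on an antichain, and the slice formula adapted in Section 5, are from [8].
- Random terms of width $u$ over $O(u^2)$ inputs are due to Talagrand [22]. The unique satisfied term serves as an address in monotonicity testing, for example in [6].
- Alternating levels that each gain a factor $\log s$ appear in formulas for approximate majority and the coin problem [18, 1, 14]. The exponent $1/(2d-2)$ also arises for approximate majority.
- Non-monotone shallow circuits whose input selects a few secret bits appear in [2, 7].
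- The use of hypercontractivity to obtain exponential query bounds follows Feldman, Perkins and Vempala [9].

The main new ingredient is Lemma 3.2, which combines the first two of these in a form that can be iterated.

**Organization.** Section 2 records the upper bounds and a criterion for SQ hardness. Section 3 contains the monotone XOR lemma and the resulting lower bound at a small constant error. Section 4 raises the error toward $\frac12$. Section 5 treats small error and proves the main theorem.

## 2 The Statistical Query Model and Spread Families

A query to a target $f:\{0,1\}^n\to\{0,1\}$ is a function $\phi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. With tolerance $\tau$, any number within $\tau$ of $\mathbf E_x[\phi(x,f(x))]$ is a legal answer. An algorithm, possibly adaptive and randomized, *learns a class to error $\epsilon$* if for every target in the class and all legal answers, with probability at least $2/3$ it outputs a hypothesis that differs from the target on at most an $\epsilon$ fraction of inputs.

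Let $\mathcal M(n,d,s)$ be the class of $n$-variable functions computed by formulas with unbounded fan-in AND and OR gates, no negations, depth at most $d$, and at most $s$ leaves. Let $Q(n,d,s,\epsilon)$ be the SQ complexity of learning it to error $\epsilon$. We write $\log$ for $\log_2$. For $y\ge1$, $\lfloor y\rfloor_2$ denotes the largest power of two that is at most $y$.

The upper bounds are known, and we state them for comparison.

**Fact 2.1** *Fix $d$. For $n,s\ge2$ and $0<\epsilon<\frac12$, let $D=\min\{\sqrt n/\epsilon,\ (\log s)^{d-1}\log(1/\epsilon)\}$. Then*
$$\log Q(n,d,s,\epsilon)=O(D\log n+\log(1/\epsilon)).$$
*The class can also be learned with $2^{O(s\log n)}$ queries of tolerance $\epsilon/2$.*

**Proof:** View the target as $\pm1$-valued. Its Fourier weight above degree $k$ is at most $\sqrt n/k$ by [5], and at most $2\cdot2^{-k/O(\log s)^{d-1}}$ by [21]. Hence all but $\epsilon/2$ of the weight lies on the $N=n^{O(D)}$ coefficients of lowest degree. Estimate each with tolerance $\sqrt{\epsilon/(2N)}$ and output the sign of the resulting polynomial. For the second claim, query the error of every formula and output one with the smallest answer. □

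### 2.1 A criterion for hardness

Our hard classes are families $\{f_z\}$ of Boolean functions indexed by a *key* $z\in\{0,1\}^N$. For $S\subseteq[N]$ write $z(S)=\bigoplus_{i\in S}z_i$. For each input $x$, take the Fourier expansion in the key:
$$f_z(x)=\sum_{S\subseteq[N]}F_S(x)\,(-1)^{z(S)}.$$
Thus $F_\emptyset(x)=\Pr_z[f_z(x)=1]$.

**Definition 2.2** *For $h,\kappa\ge0$, the family is* $(h,\kappa)$-spread *if every nonempty $S$ satisfies*
$$\Pr_x[F_S(x)\ne0]\le2^{-\max\{h,\ \kappa|S|\}}.$$
*Its* uncertainty *is $\mathbf E_x[\min\{F_\emptyset(x),1-F_\emptyset(x)\}]$.*

The next lemma combines the usual adversary argument (see [20]) with a moment bound in the style of [9].

**Lemma 2.3** *Suppose a family is $(h,\kappa)$-spread with $h\ge16$, and its uncertainty exceeds $\epsilon+2^{-h/4}$. Then learning it to error $\epsilon$ with tolerance at least $2^{-h/4}$ requires at least $2^{(h/8)2^{\kappa/4}}$ queries.*

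**Proof:** Fix a query $\phi$ and let $P(z)=\mathbf E_x[\phi(x,f_z(x))]$. For $S\ne\emptyset$ we have
$$\widehat P(S)=\mathbf E_x\big[(\phi(x,1)-\phi(x,0))F_S(x)\big].$$
With $\pi_S=\Pr_x[F_S(x)\ne0]$, Cauchy–Schwarz gives $\widehat P(S)^2\le4\pi_S\mathbf E_x[F_S(x)^2]$.

Put $t=1+2^{\kappa/4}\ge2$. By spreadness,
$$(t-1)^{|S|}\pi_S=(2^{\kappa|S|}\pi_S)^{1/4}\,\pi_S^{3/4}\le2^{-3h/4}.$$
The hypercontractive inequality [17, Chapter 9] states that $\|G\|_t^2\le\sum_S(t-1)^{|S|}\widehat G(S)^2$ for every real function $G$ on the cube and every $t\ge2$. Since $\sum_{S\neq\emptyset}F_S(x)^2=\mathbf{Var}_z[f_z(x)]\le\frac14$, it yields $\|P-\mathbf EP\|_t\le2^{-3h/8}$. By Markov's inequality,
$$\Pr_z\big[|P(z)-\mathbf EP|>2^{-h/4}\big]\le2^{-ht/8}.\tag{1}$$

Let the oracle answer $\mathbf EP$ whenever this is legal, and answer exactly otherwise. Fix the coins of a learner that makes at most $q$ queries. Consider the run in which every answer is $\mathbf EP$, stopping it with an arbitrary hypothesis if it asks for more than $q$ answers. This run does not depend on $z$.

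The error of its hypothesis is the value of one more query, and the mean of that value over $z$ is at least the uncertainty. By (1), for all but a $(q+1)2^{-ht/8}$ fraction of keys, the actual run coincides with this one and has error greater than $\epsilon$. Averaging over the coins gives
$$q+1\ge\tfrac23\,2^{ht/8}\ge2\cdot2^{(h/8)2^{\kappa/4}}.\qquad\square$$

## 3 A Monotone XOR Lemma and a Lower Bound for Every Depth

Fix the constants $\nu=2^{-12}$ and $K=8/\nu$. We have not tried to optimize them.

**Definition 3.1** *A* signal *is a pair of keyed monotone functions $A_z,B_z:\{0,1\}^v\to\{0,1\}$, called its* rails, *with the following properties.*

1. *The* status *$\ell(x)=A_z(x)+B_z(x)$ does not depend on $z$, and it takes each of the values $0,1,2$ with probability at least $\nu$.*
2. *Every $x$ of status 1 has a bit $e(x)$ and a set $S(x)$, its* address, *such that $A_z(x)=e(x)\oplus z(S(x))$ for all $z$.*

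*The signal has* entropy $h$ *if $\Pr[S(x)=S\mid\ell(x)=1]\le2^{-h}$ for every $S$. It has* order $r$ *if all addresses have size at most $r$.*

For $S\ne\emptyset$, the coefficient $F_S(x)$ of the family $\{A_z\}$ vanishes unless $\ell(x)=1$ and $S(x)=S$. So for $r>0$ this family is $(h,h/r)$-spread. If all addresses are nonempty, then $F_\emptyset=\ell/2$ and the uncertainty is at least $\nu/2$.

*Copies* of a signal or family always use disjoint variables and disjoint key bits.

**Lemma 3.2** *Given a signal of entropy $h$ and order $r$, and an integer $u\ge1$, let $w=Ku$. From $2^{42}u^2$ copies one can build a signal of entropy $u(h+1)$ and order $ur+1$, with nonempty addresses. Each new rail is a monotone DNF in the old rails, with at most $2^{28w}$ terms of width at most $4w$. The same statement holds with CNFs in place of DNFs.*

**Proof:** Arrange the copies in $w$ rows of $m=w/\nu$ copies each, so that there are $wm=2^{42}u^2$ in total. A *path* consists of one copy from each row. A path is *live* if none of its copies has status 0 and at most $u$ have status 1. It is *critical* if it is live and exactly $u$ have status 1. Both events are independent of the key, and being live is an increasing event.

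*One path.* Let $\nu_j=\Pr[\ell=j]$. A path is live with probability $p=\sum_{j\le u}P_j$, where $P_j=\binom wj\nu_1^j\nu_2^{w-j}$. We have
$$\nu^w\le p\le(1-\nu)^w\le e^{-8u}\le2^{-11u}.$$
For $1\le j\le u$,
$$\frac{P_{j-1}}{P_j}=\frac{j\,\nu_2}{(w-j+1)\,\nu_1}\le\frac1{(K-1)\nu}\le\frac12 .$$
So a path is critical with probability $P_u\ge p/2$.

*Choosing the paths.* Suppose two paths share exactly $o$ copies. Every assignment of statuses to the shared copies has probability at least $\nu^o$. Hence, given the statuses on the first path, the second is live with probability at most $p\nu^{-o}$. Both are therefore live with probability at most $p^2\nu^{-o}$. For two independent uniformly random paths,
$$\mathbf E[\nu^{-o}]=\Big(1+\frac{1/\nu-1}{m}\Big)^w\le e.$$

Let $R=2\lfloor1/(24p)\rfloor$ and $\mu=Rp$, so that $\frac1{13}\le\mu\le\frac1{12}$. By averaging, we can fix a list of paths $T_1,\dots,T_R$ with
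$$\Delta:=\sum_{i\ne j}\Pr[T_i\text{ and }T_j\text{ are live}]\le3\mu^2\le\mu/4.$$
Entries with different indices count as different paths.

*The new rails.* Introduce a fresh key bit $y_i$ for each $i\in[R]$. Let $\alpha_i$ be the XOR of $y_i$ and the $A$-rails on $T_i$. Define
$$A^{(i)}=[\,T_i\text{ is live, and is either not critical or has }\alpha_i=1\,],$$
$$B^{(i)}=[\,T_i\text{ is live, and is either not critical or has }\alpha_i=0\,].$$
These are monotone functions of the $2w$ rails on $T_i$. Indeed, raising a rail of a live path changes a status from 1 to 2, which leaves the path live and not critical. Let $W=\bigvee_{i<j}[T_i\text{ and }T_j\text{ are live}]$, and set
$$A'=W\vee\bigvee_iA^{(i)},\qquad B'=W\vee\bigvee_iB^{(i)}.$$
Each new rail is an OR of at most $R^2\le\nu^{-2w}=2^{24w}$ monotone functions of at most $4w$ old rails. Writing each of these as a monotone DNF gives the claimed size and width.

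*The new status.* The sum $\ell'=A'+B'$ is 0 if no path is live. It is 1 if exactly one path is live and that path is critical. In all other cases it is 2. So $\ell'$ is independent of the key, and
$$\Pr[\ell'=0]\ge1-\mu,\qquad\Pr[\ell'=1]\ge\mu/2-\Delta\ge1/52.$$
By inclusion-exclusion, each half of the list contains a live path with probability at least $\mu/2-\Delta\ge1/52$. Increasing events on the uniform cube are nonnegatively correlated [11]. Therefore $\Pr[\ell'=2]\ge52^{-2}\ge\nu$.

*The new addresses.* Suppose $\ell'=1$ and $T_i$ is the live path, so that $A'=\alpha_i$. The new address consists of the index of $y_i$ together with the addresses of the $u$ copies of status 1 on $T_i$. It is nonempty and has size at most $ur+1$.

A set $S$ that occurs as a new address determines $i$. Condition on the statuses of all copies. The copies remain independent, and each of the $u$ copies of status 1 on $T_i$ has the address prescribed by $S$ with probability at most $2^{-h}$. Since $T_i$ is live with probability $p$,
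$$\Pr[\text{the new address is }S\mid\ell'=1]\le52\,p\,2^{-uh}\le2^{-u(h+1)}.$$

*The CNF version.* The *dual* of a signal has rails $1-A_z(\bar x)$ and $1-B_z(\bar x)$, where $\bar x$ is the bitwise complement of $x$. It is a signal with the same entropy and order. Apply the construction to the dual of the given signal, and take the dual of the result. By De Morgan's laws, the new rails are monotone CNFs in the original rails. □

It is essential that the output involves $u$ old addresses on *every* input where it depends on the key. If a single copy were exposed with probability $2^{-O(u)}$, a learner could attack that copy directly, and the exponents would add rather than multiply.

### 3.1 The depth-$d$ construction

We describe formulas as sequences of *stages*, each computing a list of bits from the previous list. For $a,\beta\ge1$, an *$(a,\beta)$ stage of DNF type* is one in which every output is a monotone DNF with at most $2^{\beta a}$ terms of width at most $a$. CNF type is defined in the same way. The construction of Lemma 3.2 is a $(4Ku,7)$ stage, of whichever type we choose.

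**Fact 3.3**

1. *An $(a,\beta)$ stage followed by an $(a',\beta')$ stage of the same type is an $(aa',\beta+\beta')$ stage of that type.*
2. *Given $d-1$ stages of alternating types with parameters $(a_i,\beta_i)$, every final output has a monotone formula of depth at most $d$ and size at most $2^{2\sum_i\beta_ia_i}$.*

**Proof:** For the first part, the distributive law produces at most $2^{\beta'a'}(2^{\beta a})^{a'}$ terms or clauses, each of width at most $aa'$. For the second, substitute each stage into the next and merge adjacent gates of the same kind. The number of leaves is at most $\prod_ia_i2^{\beta_ia_i}$. □

**Lemma 3.4** *Let $u_1,\dots,u_t$ be positive integers with product $U$, where $t\ge1$. There is a signal on at most $2^{43t}U^2$ variables with entropy $U$, order $2^tU/u_1$, and nonempty addresses. It is computed from the variables by $t$ stages of any prescribed types, the $i$-th with parameters $(4Ku_i,7)$.*

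**Proof:** The pair $(x_1,x_2)$, with an empty key, is a signal of entropy 0 and order 0. Apply Lemma 3.2 with $u_1,\dots,u_t$ in turn. The first application gives entropy $u_1$ and order 1. Each later one multiplies the entropy by at least $u_i$ and the order by at most $2u_i$. □

This already gives a lower bound at a small constant error, with no restriction on the depth.

**Theorem 3.5** *There is an absolute constant $C$ such that for all integers $d\ge3$ and $u\ge8$, if $n\ge(Cu^2)^{d-1}$ and $s\ge2^{Cdu}$, then*
$$\log Q(n,d,s,2^{-14})\ge u^{d-1}/8.$$

**Proof:** Apply Lemma 3.4 with $t=d-1$, all $u_i=u$, and alternating types. By Fact 3.3, the family $\{A_z\}$ lies in $\mathcal M(n,d,s)$. It is $(h,0)$-spread for $h=u^{d-1}\ge64$, and its uncertainty is at least $2^{-13}>2^{-14}+2^{-h/4}$. By Lemma 2.3, a learner either uses tolerance below $2^{-h/4}$ or makes at least $2^{h/8}$ queries. □

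**Remark 3.6** Rossman [19] showed that formulas of depth $d+1$ and size $s$ have average sensitivity $O(\frac1d\log s)^d$. For $s=2^{Cdu}$, the low-degree algorithm therefore gives $\log Q\le O(u)^{d-1}\log n$ at constant error. So Theorem 3.5 has the right form even when $d$ grows.

## 4 Hardness Amplification with No Increase in Depth

To bring the error close to $\frac12$ we combine copies with a Tribes function, as in [16, 8]. Our family already has constant uncertainty, so narrow tribes suffice, and they can be absorbed into the last stage.

**Lemma 4.1** *Any Boolean function of copies of an $(h,\kappa)$-spread family is $(h,\kappa)$-spread.*

**Proof:** Write the combining function as a multilinear polynomial. Split a nonempty set $S$ into parts $S_j$, one for the key of each copy. The coefficient of $S$ at input $(x^1,x^2,\dots)$ is a multiple of $\prod_{j:S_j\ne\emptyset}F_{S_j}(x^j)$. By independence, it is nonzero with probability at most
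$$\prod_{j:S_j\neq\emptyset}2^{-\max\{h,\kappa|S_j|\}}\le2^{-\max\{h,\kappa|S|\}}.\qquad\square$$

**Theorem 4.2** *For every $d\ge3$ there are $c,C>0$ such that the following holds. For $0<\gamma\le\frac14$, put $b=\log(1/\gamma)$ and*
$$H=\min\Big\{\gamma^C\sqrt n,\ \frac{(\log s)^{d-1}}{b}\Big\},\qquad J=\min\{\gamma^C\sqrt n,\ \log s\}.$$
*If $H\ge Cb$ and $\log s\ge Cb$, then learning $\mathcal M(n,d,s)$ to error $\frac12-\gamma$ with tolerance at least $2^{-cH}$ requires at least $2^{cH2^{cJ}}$ queries.*

**Proof:** Let $g=\lceil(8/\nu)\ln(6/\gamma)\rceil=O(b)$ and $c_1=1/(160Kd)$. Set
$$L=\lfloor c_1\log s\rfloor_2,\qquad L'=\lfloor c_1(\log s)/g\rfloor_2,\qquad U=\min\{L^{d-2}L',\ \lfloor\gamma^C\sqrt n\rfloor_2\}.$$
These are defined when $C$ is large. Factor $U=u_1\cdots u_{d-1}$ into powers of two with $u_1=\min\{U,L\}$, all $u_i\le L$, and $u_{d-1}\le L'$. Then $U=\Omega(H)$ and $u_1=\Omega(J)$, with constants that depend on $d$ but not on $C$.

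Take the signal of Lemma 3.4, with alternating types ending in DNF. Let $\psi=\ell/2$ and $p=\mathbf E[\psi]\in[\nu,1-\nu]$. Note that
$$\mathbf E[\psi^2]=p-\tfrac14\Pr[\ell=1]\le p(1-\nu/4).$$
Let $M$ be the least integer with $(1-p^g)^M\le\frac12$. Minimality gives $Mp^g\le2$, so $M\le2^{13g}$. Define
$$f=\bigvee_{i=1}^M\bigwedge_{j=1}^gA_{z^{ij}}(x^{ij}),$$
using $gM$ copies. By Lemma 4.1 this family is $(U,u_1/2^d)$-spread.

*Uncertainty.* The probability over the key that $f=0$ is
$$\Psi=\prod_{i}\Big(1-\prod_j\psi(x^{ij})\Big).$$
Its mean $(1-p^g)^M$ is within $p^g\le e^{-\nu g}$ of $\frac12$. Its variance is
$$\big(1-2p^g+\mathbf E[\psi^2]^g\big)^M-\big(1-2p^g+p^{2g}\big)^M\le M\,\mathbf E[\psi^2]^g\le2e^{-\nu g/4}.$$
Hence $\mathbf E|\Psi-\frac12|\le3e^{-\nu g/8}\le\gamma/2$, and the uncertainty is at least $\frac12-\gamma/2$.

*Depth, size and variables.* The outer function is a $(g,13)$ stage of DNF type. Merging it with the last stage of the signal gives a $(4Ku_{d-1}g,20)$ stage. We now have $d-1$ alternating stages, each with $a\le4Kc_1\log s$ and $\beta\le20$. By Fact 3.3, $f$ has depth at most $d$ and size at most $s$.

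Since $gM\le\gamma^{-O(1)}$, the number of variables is at most $\gamma^{-O(1)}2^{43d}\gamma^{2C}n$. This is at most $n$ when $C$ is large.

Finally, $H\ge Cb$ ensures that $U\ge16$ and $2^{-U/4}<\gamma/2$. Lemma 2.3 completes the proof. □

**Corollary 4.3** *For every $\gamma=n^{-o(1)}$ with $\gamma\le\frac14$, there is a size bound $s=n^{o(1)}$ such that $Q(n,3,s,\frac12-\gamma)=n^{\omega(1)}$.*

**Proof:** Write $b=\eta\log n$ with $\eta\to0$, and take $\log s=\eta^{1/3}\log n$. For large $n$, Theorem 4.2 applies with $H=\eta^{-1/3}\log n$. □

## 5 Small Error and the Main Theorem

When the learner must achieve small error, the key needs to affect only a small part of the cube. We can then multiply the entropy by $\Omega(k)$ using $k$ copies rather than $O(k^2)$. For this we apply the slice construction of [8] to the rails, with one extra threshold that removes the inputs on which few copies have status 1.

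Let $\mathrm{Th}_i$ be the function that is 1 when at least $i$ of its inputs are 1.

**Lemma 5.1** *Take $k\ge1$ copies of a signal with entropy $h$, order $r$ and nonempty addresses. Let $\mathbf a,\mathbf b\in\{0,1\}^k$ list their rails. There are integers $\theta,l$ for which the family*
$$f=\bigvee_{i+j=\theta+1}\big[\mathrm{Th}_i(\mathbf a)\wedge\mathrm{Th}_j(\mathbf b)\big]\ \vee\bigvee_{\substack{i+j=\theta\\ i\text{ odd}}}\big[\mathrm{Th}_i(\mathbf a)\wedge\mathrm{Th}_j(\mathbf b)\wedge\mathrm{Th}_l(\mathbf a\vee\mathbf b)\big],\tag{2}$$
*where $0\le i,j\le k$, is $(\nu kh/2,\ \nu h/(2r))$-spread and has uncertainty at least $2^{-24}/\sqrt k$.*

**Proof:** Let $\Sigma$ be the sum of the statuses, and let $V$ be the number of copies of status 1. Since $V\le k$ and $\mathbf E[V]\ge\nu k$, we have $\Pr[V\ge\nu k/2]\ge\nu/2$. By Chebyshev's inequality, $|\Sigma-\mathbf E\Sigma|>2\sqrt{k/\nu}$ has probability at most $\nu/4$. At most $5\sqrt{k/\nu}$ integers lie within this distance of $\mathbf E\Sigma$. So for some $\theta$, the event
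$$\mathcal E=\{\Sigma=\theta,\ V\ge\nu k/2\}$$
has probability at least $\nu^{3/2}/(20\sqrt k)\ge2^{-23}/\sqrt k$.

Put $l=\lceil(\theta+\nu k/2)/2\rceil$. Formula (2) equals 1 when $\Sigma>\theta$ and 0 when $\Sigma<\theta$. The vector $\mathbf a\vee\mathbf b$ has $(\Sigma+V)/2$ ones. So when $\Sigma=\theta$, the formula equals the parity of $\mathbf a$ on $\mathcal E$ and equals 0 off $\mathcal E$.

Thus $f$ depends on the key only on $\mathcal E$. There it equals a fixed bit XORed with $z(S)$, where $S$ is the union of $V\geq1$ disjoint nonempty addresses. The uncertainty is therefore $\Pr[\mathcal E]/2$. Conditioned on any statuses in $\mathcal E$, each value of $S$ has probability at most $2^{-hV}\le2^{-\nu kh/2}$. Since $|S|\le kr$, the family is spread as claimed. □

We compute the thresholds in (2) by the block recursion of Klawe *et al.* [13]. Suppose we have all thresholds of $j$ blocks, each of size $g\le k$. Each threshold of their union can be written as
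$$\mathrm{Th}_i=\bigvee_{i_1+\dots+i_j=i}\ \bigwedge_{e=1}^j\mathrm{Th}_{i_e}(\text{block }e),\qquad 0\le i_e\le g.$$
This DNF has at most $(g+1)^j$ terms. The dual of a threshold is a threshold, so there is also a CNF with the same bounds. Thus a *$j$-fold merge* is a $(j,\log2k)$ stage of either type.

### 5.1 The lower bound for all sizes and errors

**Theorem 5.2** *For every $d\ge3$ and $\epsilon_0<\frac12$ there are $c,C>0$ such that the following holds. For $n^{-1/2}\le\epsilon\le\epsilon_0$, put*
$$H=\min\Big\{\frac{\sqrt n}{\epsilon},\ \Big(\frac{\log s}{\log(1/\epsilon)}\Big)^{d-1}\Big\},\qquad J=\min\Big\{\epsilon\sqrt n,\ \frac{\log s}{\log(1/\epsilon)}\Big\}.$$
*If $H\ge C$, then learning $\mathcal M(n,d,s)$ to error $\epsilon$ with tolerance at least $2^{-cH}$ requires at least $2^{cH2^{cJ}}$ queries.*

**Proof:** Let $c_2=2^{-50d}$. If $\epsilon>\sqrt{c_2}$, apply Theorem 4.2 with the constant $\gamma=\min\{\frac14,\frac12-\epsilon_0\}$. In this range, the quantities $H$ and $J$ of the two theorems agree up to constant factors.

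Now assume $\epsilon\le\sqrt{c_2}$. Let $c_1=1/(1440Kd)$, and set
$$L=\Big\lfloor\frac{c_1\log s}{\log(1/\epsilon)}\Big\rfloor_2,\qquad U=\min\{L^{d-1},\lfloor\epsilon\sqrt n\rfloor_2\},\qquad k=\min\Big\{\frac{L^{d-1}}U,\ \Big\lfloor\frac{c_2}{\epsilon^2}\Big\rfloor_2\Big\}.$$
We have $L\ge2$ when $C$ is large, and
$$kU\ge\min\{L^{d-1},\ c_2\sqrt n/(4\epsilon)\}=\Omega(H).$$

Let $t\ge1$ be least with $U\le L^t$. Put $u_1=\dots=u_{t-1}=L$ and $u_t=U/L^{t-1}$. Then $u_1=\min\{U,L\}=\Omega(J)$. Since $kU\le L^{d-1}$, we can factor $k=k_tk_{t+1}\cdots k_{d-1}$ into powers of two with $u_tk_t\le L$ and all $k_i\le L$.

We apply Lemma 5.1 to $k$ copies of the signal of Lemma 3.4. The number of variables is at most $k\cdot2^{43d}U^2\le c_22^{43d}n\le n$.

*Depth and size.* Divide the computation into $d-1$ groups with alternating types, the last being DNF. Every stage in a group is given the type of that group.

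- For $i<t$, group $i$ is the $i$-th stage of the signal.
- Group $t$ consists of the last stage of the signal, a $(2,1)$ stage that outputs $\mathbf a$, $\mathbf b$ and $\mathbf a\vee\mathbf b$, and a $k_t$-fold merge on each of these three vectors.
- For $i>t$, group $i$ is a $k_i$-fold merge.
- Formula (2), a $(3,\log2k)$ stage of DNF type, is appended to group $d-1$.

By Fact 3.3, each group is a single stage with $a\le24KL$ and $\beta\le10\log2k\le30\log(1/\epsilon)$. Hence $f$ has depth at most $d$ and size at most $2^{1440KdL\log(1/\epsilon)}\le s$.

*Hardness.* The family is $(h,\kappa)$-spread with
$$h=\nu kU/2=\Omega(H),\qquad\kappa=\nu u_1/2^d=\Omega(J).$$
Its uncertainty is at least $2^{-24}/\sqrt k$. The choice of $k$ gives $\epsilon\le2^{-25}/\sqrt k$. When $C$ is large, so is $h$, and since $k\le2h/\nu$ we also have $2^{-h/4}<2^{-25}/\sqrt k$. Lemma 2.3 now gives the theorem. □

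Together with Fact 2.1, this yields the bounds stated in the introduction.

**Corollary 5.3** *Under the hypotheses of Theorem 5.2,*
$$\Omega(H)\le\log Q(n,d,s,\epsilon)\le O\big(H\log n\cdot\log^d(1/\epsilon)\big).$$
*In particular, the following hold for fixed $d\ge3$, constant $0<\epsilon<\frac12$, and sufficiently large $n$ and $s$.*

1. *The value of $\log Q(n,d,s,\epsilon)$ is $\min\{\sqrt n,(\log s)^{d-1}\}$ up to a factor $O(\log n)$.*
2. *SQ complexity $2^{\Omega(\sqrt n)}$ is reached when $\log s=n^{1/(2d-2)}$, and it requires $\log s=\Omega\big((\sqrt n/\log n)^{1/(d-1)}\big)$.*
3. *For $n\le s\le2^{\sqrt n}$ and every tolerance between $2^{-cH}$ and $\epsilon/2$, the number of queries needed is $2^{s^{\Theta(1)}}$.*
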